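\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsf{Plan-g}}

\title{Bayes-Optimal Regret to First Order\\ in Regional Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regional bandit has $M$ groups of at most $K$ arms, and the arms of a group share an unknown parameter. Given independent priors on the parameters, the best policy for horizon $T$ solves a dynamic program of size exponential in $M$. We show that its regret can be matched to first order, in time polynomial in $M$, $T$ and the number of posteriors of a single group. For all priors, reward functions and horizons, the policy \alg{} exceeds the Bayes-optimal regret by only $o(\sqrt{MKT})$ as $M\to\infty$, a vanishing fraction of the worst-case regret. To our knowledge this is new even for independent Bernoulli arms. It follows from an oracle inequality whose additive term does not depend on $M$. We also prove that the exponent of $M$ is the best possible. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has excess regret $M^{1/2-c}\sqrt T$ for any $c>0$, even with two arms per group.
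\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a player repeatedly pulls an arm and collects a random reward. Each pull also yields information, and a good policy weighs that information against its cost.

How much a pull reveals depends on how the arms are related. Wang, Zhou and Shen \cite{WZS} introduced \emph{regional bandits}, in which arms form groups and each group has its own unknown parameter. The model runs from independent arms, at one end of what they call the informativeness spectrum, to a single global parameter at the other. Their policy \textsf{UCB-g} chooses groups optimistically and arms greedily. They bound the order of its regret when the reward functions are monotone and H\"older continuous.

We ask how to play this model \emph{optimally}, for arbitrary reward functions. The question has an exact meaning once each parameter has a prior, since there is then a smallest possible regret $R^*(T)$. Consider a seller who tries a few prices in each of many markets, or a trial that tests a few doses of each of many drugs. One market or one drug can be handled by dynamic programming, but the joint program is exponential in the number of groups. Two kinds of guarantee are available in its place. Regret bounds give a policy with regret $O(\sqrt{MKT})$, which does not exclude that most of this regret is avoidable. Approximation algorithms earn a fixed fraction of the optimal reward, which allows avoidable regret linear in $T$.

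This paper has three main results.
\begin{enumerate}
\item We give a polynomial-time policy, \alg, that satisfies
\[
R(T)\le R^*(T)+2\sum_{i\ge1}R^*(\delta^iT)+C_\delta\sqrt{KT}
\]
for any fixed $\delta>0$. The coefficient of $R^*(T)$ is one, and the last term is of the order of the worst-case regret of a single group.
\item We deduce that $R(T)\le R^*(T)+o(\sqrt{MKT})$ as $M\to\infty$, uniformly in the priors, the reward functions and the horizon. On priors whose regret has the worst-case order, the policy attains the optimal leading constant.
\item We show that no polynomial-time policy improves this by a power of $M$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}

\section{Related Literature}

\subsection{Non-informative and Global Bandits}
The Bayesian bandit goes back at least to Bellman \cite{Bellman}. Gittins \cite{Gittins} solved it for independent arms with discounting, but his theorem fails for a finite horizon. Lai \cite{Lai} attained the optimal leading constant for a fixed smooth prior as $T\to\infty$. Thompson sampling has Bayes regret $O(\sqrt{MT})$ for every prior on $M$ arms \cite{BL}. Adusumilli \cite{Adu} described the optimal risk under diffusion scaling by a PDE whose dimension grows with the number of arms. First-order Bayes optimality was recently proved for the greedy rule in a particular high-dimensional Gaussian model \cite{SZB}. Global bandits are studied in \cite{Atan}.

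For arbitrary independent priors, the closest work is that of Guha and Munagala \cite{GM}, whose policy earns almost half of the optimal reward. It is based on a relaxation that enforces the horizon only in expectation. Such relaxations are asymptotically tight when a constant fraction of the arms is played in each round \cite{BS}. With one pull per round they lose a constant factor \cite{GM}, so they cannot certify our bounds.

\subsection{Group-informative Bandits}
Clusters of dependent arms were considered in \cite{PCA,WZS}. With priors, they form a bandit superprocess \cite{Whittle}, for which index policies are in general not optimal. Ma \cite{Ma} gave a $4/27$-approximation of the reward for finite-horizon superprocesses. Related search problems have constant-factor approximations \cite{BLW} and are NP-hard to solve exactly \cite{FLL}.

Our proof borrows several ideas. Policies that adapt only between blocks come from Bhalgat, Goel and Khanna \cite{BGK}, and their Poisson approximation from Li and Yuan \cite{LY}. Fu, Li and Xu \cite{FLX} used blocks to obtain approximation schemes when the state is one of boundedly many increasing values and each item is probed once. Our linear programs use per-group occupation measures, as in \cite{GM,Ma}. In our problem a group may be left and resumed any number of times, depending on what the other groups have shown. Lemmas~\ref{lem:product} and~\ref{lem:feas} show that such coordination gains almost nothing. The product form in the first of them is in the spirit of Whittle's bound \cite{Whittle}.

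\section{Problem Formulation}

There are $M$ groups with at most $K$ arms each. The parameters $\theta_1,\dots,\theta_M$ are independent, with known priors of finite support. Pulling arm $[m,k]$ gives an observation from a known distribution on a finite set, which depends on $k$ and $\theta_m$. Observations are independent given the parameters. Each contains a reward in $[0,1]$ with mean $\mu_{m,k}(\theta_m)$. We assume nothing about the functions $\mu_{m,k}$. Put $v_m=\max_k\mu_{m,k}(\theta_m)$ and $\mu^*=\max_mv_m$. The Bayes regret of a policy is
\[
R(T)=\E\sum_{t=1}^T\big(\mu^*-\mu_{m(t),k(t)}(\theta_{m(t)})\big).
\]
Let $R^*(T)$ be its minimum over all policies, and put $R^*(t)=R^*(\lfloor t\rfloor)$ for real $t$. After any history the posterior is again a product over the groups.

The input lists all distributions, with rational entries. Let $S$ bound the number of distinct posteriors that one group can reach in $2T$ pulls. \emph{Polynomial time} means polynomial in $M$, $T$, $S$ and the input length. For Bernoulli rewards $S\le(2T+1)^{2K}$, so for fixed $K$ this is polynomial in $T$ and the input length.

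We use two known facts.
\begin{enumerate}
\item[(F1)] On any instance with $k$ arms and rewards in $[0,1]$, the policy MOSS has expected regret at most $49\sqrt{kn}$ over $n$ rounds \cite{AB}. Hence $R^*(t)\le49\sqrt{MKt}$.
\item[(F2)] Let independent random vectors each equal $0$ or a standard basis vector, the $m$th being nonzero with probability $p_m$. Their sum is within total variation $\sum_mp_m^2$ of a vector of independent Poisson variables with the same means. This is the multivariate form of Le Cam's inequality \cite{LeCam}.
\end{enumerate}

\section{Algorithm and Regret Analysis}

\subsection{The \alg{} Policy}\label{sec:policy}

The policy runs in stages of geometrically increasing length. Within a stage, a group that looks promising is evaluated at once. This happens a bounded number of times. Every other group then has a small influence on the outcome, and these groups are scheduled together by linear programming.

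We describe a stage of length $n$, calling the posterior at its start the prior. Fix an integer $H\ge2$ and set
\begin{gather*}
\eps=1/H,\quad Q=H^2,\quad d=Q+4,\quad \beta=H^{-8},\quad D=H^{12},\quad \kappa=H^{-38},\quad B=(Q+1)^D,\\
\eta=\Big(\frac{\kappa}{dB}\Big)^4,\qquad k_0=\Big\lceil\frac{4\ln(QH)}{\eta}\Big\rceil,\qquad N=1+(Q+1)k_0+\frac{2B}{\eta\kappa}.
\end{gather*}
If $n<n_{\min}=\max(16/\eta^2,NH)$, the stage plays arbitrarily.

\paragraph{Inspections.}
We first describe the stage in an idealized \emph{inspection game} with $n$ rounds. Between rounds, the player may \emph{inspect} a group, which reveals its parameter and takes no time. In a round, the player either pulls an arm of an uninspected group and earns its mean, or \emph{rests} and earns the largest $v_m$ among the inspected groups.

The stage starts by inspecting the group $m_0$ that contains an arm of largest prior mean. Put $b=v_{m_0}$ and define
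\begin{gather*}
\lambda=2\,\E[\mu^*-b\mid\theta_{m_0}]+\frac1{\lfloor\sqrt n\rfloor},\qquad
x_{m,k}=\frac{\mu_{m,k}(\theta_m)-b}{\lambda},\qquad y_m=\frac{(v_m-b)^+}{\lambda},\\
L_m=\min\big(H,\eps\lfloor y_m/\eps\rfloor\big),\qquad J_m=(y_m-H)^+ .
\end{gather*}
Then $L_m+J_m\le y_m\le L_m+J_m+\eps$. We call $0,\eps,\dots,H$ the \emph{levels}. The \emph{current level} is the largest $L_m$ among the inspected groups. For a posterior $\nu$ of group $m$ and a level $\ell$, put
\[
u_m(\nu,\ell)=\E_\nu\big[\one\{L_m>\ell\}+J_m\big].
\]

Next comes the \emph{opening}. For each level $\ell<H$, select the $k_0$ groups with the largest $\Prob(L_m>\ell)$. Select also the $k_0$ groups with the largest $\E J_m$. Inspect all the selected groups, and let $\ell_0$ be the resulting level. The opening \emph{succeeds} if every remaining group has $u_m(\text{prior},\ell_0)\le\eta/2$. The remaining groups are called \emph{members}.

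\paragraph{Members.}
Each member is a finite acyclic Markov decision process. Its state consists of its posterior $\nu$, its number of pulls, and a threshold $\ell$, which starts at $\ell_0$. An action chooses an arm $k$ and a new threshold $\ell'\ge\ell$. Let $r=\E_\nu\min(x_{m,k},H)$. The arm is pulled, giving a posterior $\nu'$. If $u_m(\nu',\ell')>\eta/2$, the member is inspected. Otherwise it is inspected with probability $2(1+|r|)/(\eta n)$, which is at most one because $|r|\le\sqrt n$. A member has no further action once it is inspected or has been pulled $n$ times.

If the action inspects the member and finds $L_m=\tau>\ell'$, we say that it \emph{signals} $\tau$. The \emph{load} of the action is the deterministic vector $c\in\mathbb R_+^d$ with coordinates
\[
c^{\mathsf t}=\frac1n,\qquad c^{\pm}=\frac{r^{\pm}}n,\qquad c^J=\E\big[J_m\one\{\text{inspected by this action}\}\big],\qquad c^\tau=\Prob(\text{signal }\tau),
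\]
where $\tau$ ranges over the $Q$ positive levels. We write $|c|$ for the sum of the coordinates.

\paragraph{Plans.}
Consider a complete tree with at most $D$ layers, in which the children of each internal node are indexed by the levels. It has at most $B$ nodes. A \emph{schedule} gives each member a randomized rule for each node. A rule sees only the state of its own member and takes actions until it stops. It starts from the state where the rule of the parent node stopped. Let $X_w$ be the total load at node $w$ when the rules are run along the path to $w$.

A \emph{plan} labels each node with $g_w\in\mathbb R_+^d$ and a resting time $\rho_w\ge0$. All entries are multiples of $\kappa$, and $|g_w|+\rho_w\le2\beta$. The plan is \emph{$\alpha$-feasible} from the joint state $\bs$ of the members if some schedule started at $\bs$ has $\|\E X_w-g_w\|_\infty\le\alpha$ for all $w$.

Feasibility is a linear program. Let $z_{m,w}(s,a)$ be the probability that member $m$ takes action $a$ in state $s$ at node $w$, and let $\bar z_{m,w}(s)$ be the probability that it stops there. Schedules correspond to the nonnegative solutions of
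\[
\bar z_{m,w}(s)+\sum_az_{m,w}(s,a)=\bar z_{m,\mathrm{parent}(w)}(s)+\sum_{s',a}z_{m,w}(s',a)\,\Prob(s\mid s',a),
\]
where the root receives a unit mass at the initial state. The vector $\E X_w$ is linear in $z$.

To define the \emph{value} of a plan from level $\ell$ and time $t$, let $\ell_w$ be the index of node $w$, with $\ell_w=\ell$ at the root. Let $t_w$ be $t$ plus the sum of $g^{\mathsf t}+\rho$ over $w$ and its ancestors. We admit only plans with all $t_w\le1$. Node $w$ pays
\[
P_w=g_w^+-g_w^-+\ell_w\rho_w+g_w^J(1-t_w).
\]
A random walk starts at the root. At $w$, each level $\tau$ is hit independently with probability $1-e^{-g_w^\tau}$. The walk moves to the child indexed by the maximum of $\ell_w$ and the levels hit. The value is the expected total payment. Along any path, $\sum_w|P_w|\le\bar W:=2\beta DH=2H^5$.

\begin{algorithm}[t]
\caption{One stage of \alg}\label{alg}
\begin{algorithmic}[1]
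\STATE Inspect $m_0$ and perform the opening. If it fails, rest until the end.
\STATE Enumerate the plans with $D$ layers. Among the $(D+1)\kappa$-feasible ones, take one whose value from $(\ell_0,0)$ is within $\eps$ of the largest, together with its schedule.
\STATE Start at the root. At node $w$, run the rule of every member and then rest for $\lfloor\rho_wn\rfloor$ rounds. Move to the child indexed by the maximum of $\ell_w$ and the levels just signalled.
\STATE After a leaf, or once $2B/(\eta\kappa)$ members have been inspected, rest until the end.
\STATE At any point, if an inspected group has $J_m>0$, rest until the end.
\end{algorithmic}
\end{algorithm}

\paragraph{Running a stage on the bandit.}
Algorithm~\ref{alg} makes at most $N$ inspections. Each is carried out as follows.
\begin{itemize}
\item Run MOSS for $n_0=\lceil\eps n/N\rceil$ pulls on the arms of the group, together with a dummy arm of constant reward $b$. The first inspection has no dummy arm.
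\item \emph{Recommend} the arm of a uniformly random one of these pulls.
\item Draw $\tilde\theta_m$ from the posterior, and report it to the game as the parameter.
\end{itemize}
A rest pulls the recommended arm of the inspected group with the largest reported value. The dummy arm is played by pulling the arm recommended for $m_0$. The stage is cut off after $n$ real pulls.

Finally, let $\delta\in(0,1/2]$ and $H=\lceil8c_0/\delta\rceil$, where $c_0\ge1$ is the absolute constant of Proposition~\ref{prop:stage}. Put $T_i=\lfloor\delta^iT\rfloor$, and let $I$ be the largest index with $T_I\ge1$. The policy \alg{} runs stages of lengths $T_I,\dots,T_1,T_0$ and stops at time $T$.

\subsection{Regret Analysis}

Our main result holds for all priors, reward functions and horizons. The proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
There is $C_\delta\le2^{\mathrm{poly}(1/\delta)}$ such that \alg{} runs in time $2^{C_\delta}$ times a fixed polynomial, and
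\[
R(T)\le R^*(T)+2\sum_{i\ge1}R^*(\delta^iT)+C_\delta\sqrt{KT}.
\]
\end{theorem}

The sum pays for the earlier stages, which only serve to find a reasonably good arm. Given such an arm, one stage is nearly optimal.

\begin{proposition}\label{prop:stage}
Let $\Delta=\E\mu^*-\max_{m,k}\E\mu_{m,k}(\theta_m)$. A stage of length $n$ has regret at most
\[
R^*(n)+c_0\,\eps\,n\Delta+2^{\mathrm{poly}(1/\eps)}\sqrt{Kn}.
\]
\end{proposition}

Theorem~\ref{thm:main} gives a guarantee across the whole informativeness spectrum.

\begin{corollary}\label{cor:add}
\begin{enumerate}
\item For each fixed $\epsilon>0$, a polynomial-time policy has $R(T)\le R^*(T)+\epsilon\sqrt{MKT}$ on all instances.
\item For an absolute constant $c>0$, one polynomial-time policy has, on all instances with $M\ge16$,
\[
R(T)\le R^*(T)+O\bigg(\frac{\sqrt{MKT}}{(\log\log M)^c}\bigg).
\]
\end{enumerate}
\end{corollary}

The case $K=1$ is the classical finite-horizon Bayesian bandit. On any family of priors with $R^*(T)=\Omega(\sqrt{MKT})$, the first part is an approximation scheme for the regret itself. Such priors exist whenever $T\ge MK\ge2$. Indeed, let each arm be good independently with probability $1/(MK)$. With probability at least $1/e$ exactly one arm is good, and this gives the prior behind the lower bound of \cite{ACFS}. The theorem also applies to easier priors.

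\begin{corollary}\label{cor:mult}
Fix $\epsilon,a,A>0$. For a suitable $\delta$, \alg{} always has $R(T)\le(1+\epsilon\log T)R^*(T)+C_\delta\sqrt{KT}$. If $R^*(t)\le A(t/T)^aR^*(T)$ for all $t\le T$, then
\[
R(T)\le(1+\epsilon)R^*(T)+C_\delta\sqrt{KT}.
\]
\end{corollary}

\section{Lower Bounds}

The excess regret in Corollary~\ref{cor:add} is only slightly smaller than $\sqrt{MKT}$. The next theorem shows that a polynomial saving is impossible as soon as arms come in pairs.

\begin{theorem}\label{thm:hard}
Let $c>0$. If a polynomial-time policy has $R(T)\le R^*(T)+M^{1/2-c}\sqrt T$ on all instances with $K=2$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when rewards are deterministic given the parameters.
\end{theorem}

In the hard instances, an optimal policy tries exactly one arm of each group. Which arm is better to try depends on the best reward found so far. The order of the groups therefore matters, and finding the best order encodes the maximum acyclic subgraph problem. Making many copies of each group does not remove the difficulty. The proof is in Appendix~\ref{app:lower}.

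\section{Conclusion}

We have shown that the Bayes-optimal regret of a regional bandit can be matched in polynomial time up to $o(\sqrt{MKT})$, and that the exponent of $M$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The result has two limitations. The running time is doubly exponential in $\mathrm{poly}(1/\delta)$, so the policy is not practical. We also do not obtain a factor $1+\epsilon$ for every prior. The bound is weak when $R^*(T)=O(\sqrt{KT})$ or when the optimal regret grows slowly with the horizon, and these cases remain open.

\appendix

\section{Proof of the Upper Bounds}\label{app:upper}

The notation $O(\cdot)$ hides absolute constants. In Sections~\ref{app:small} to~\ref{app:plans} we work in the inspection game, with $n\ge n_{\min}$, and condition on $\theta_{m_0}$.

\subsection{Members Are Small}\label{app:small}

By the choice of $\lambda$, we have $\E\max_my_m\le1/2$, and so $\Prob(\max_my_m\le1)\ge1/2$. Independence gives $\E\max_my_m\ge\frac12\sum_m\E[y_m\one\{y_m>1\}]$. Hence
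\begin{equation}\label{eq:J}
\sum_m\E J_m\le1.
\end{equation}

\begin{lemma}\label{lem:small}
The opening fails with probability at most $\eps$. If it succeeds, every rule for a member, started from any reachable state, has $\E\sum|c|\le\eta$. An action leads to an inspection with probability at most $2|c|/\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:J}, every member has $\E J_m\le1/k_0\le\eta/4$. If some member has $\Prob(L_m>\ell)>\eta/4$, then so do the $k_0$ groups selected for $\ell$. In that case $\Prob(\ell_0\le\ell)\le e^{-k_0\eta/4}\le\eps/Q$. A union bound over $\ell<H$ proves the first claim.

After a successful opening, every reachable uninspected state has $u_m(\nu,\ell)\le\eta/2$. A member is inspected at most once and its threshold never decreases. So the coordinates $c^J$ and $c^\tau$ have expected total at most $u_m(\nu,\ell)\le\eta/2$. The other three coordinates of an action sum to $(1+|r|)/n$, which is at most $\eta/2$ times its inspection probability. Their expected total is therefore also at most $\eta/2$.

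By Markov's inequality, $u_m(\nu',\ell')>\eta/2$ has probability at most $(2/\eta)(c^J+\sum_\tau c^\tau)$. Adding the probability of a random inspection proves the last claim.
\end{proof}

\subsection{Coordination Does Not Create Feasible Plans}

A \emph{controller} applies actions to members in any adaptive order and stops at a time of its choice. It may randomize and may use everything revealed so far. In the next two lemmas it starts at $\bs$ and stops at $\bs'$.

\begin{lemma}\label{lem:product}
Give each state and action a gain $\gamma$ with $|\gamma|\le|c|$. Let $f_m$ be a function of the state of member $m$ with values in $[0,\eta]$. Let $U_m(s)$ be the maximum of $\E[\sum\gamma+f_m(\text{final state})]$ over the rules for $m$ started at $s$. For every controller, $\chi\in(0,1/2]$ and $z>0$,
\[
\Prob\Big(\sum\gamma-\chi\sum|\gamma|+(1-\chi)\sum_mf_m(s'_m)\ge\sum_mU_m(s_m)+z\Big)\le e^{-\chi z/(4\eta)},
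\]
where the first two sums run over all actions taken.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:small}, $|\gamma|\le\eta$ and $0\le f_m\le U_m\le2\eta$. Put $\vartheta=\chi/(4\eta)$ and consider the process
\[
\Phi=\exp\Big(\vartheta\sum(\gamma-\chi|\gamma|)\Big)\prod_m\big(1+\vartheta U_m(\text{current state of }m)\big).
\]
Suppose an action with gain $\gamma$ is applied to member $m$ in state $s$. Let $\bar U$ be the expected value of $U_m$ afterwards, so that $\gamma+\bar U\le U_m(s)$. The number $a=\vartheta\gamma/(1+\vartheta\bar U)$ has $|a|\le1/8$. Hence
\[
\ln(1+a)\ge a-a^2\ge\vartheta\gamma-3\vartheta^2\eta|\gamma|\ge\vartheta(\gamma-\chi|\gamma|).
\]
It follows that $e^{\vartheta(\gamma-\chi|\gamma|)}(1+\vartheta\bar U)\le1+\vartheta(\gamma+\bar U)\le1+\vartheta U_m(s)$. The other factors of $\Phi$ do not change, so $\Phi$ is a supermartingale. Initially $\Phi\le\exp(\vartheta\sum_mU_m(s_m))$. At the end, $1+\vartheta U_m\ge1+\vartheta f_m\ge e^{(1-\chi)\vartheta f_m}$. Markov's inequality completes the proof.
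\end{proof}

Take $\gamma=c^J$, $f_m=0$ and $\chi=1/2$, starting just after the opening. Then $\sum_mU_m\le1$ by \eqref{eq:J}. So every controller has $\Prob(\sum c^J\ge2+2z)\le e^{-z/(8\eta)}$, and
\begin{equation}\label{eq:second}
\E\Big(\sum c^J\Big)^2\le9.
\end{equation}

\begin{lemma}\label{lem:feas}
Suppose a plan is not $(\alpha+\kappa)$-feasible from $\bs$. Let $X$ be the total load produced by a controller. With probability at least $1-e^{-\kappa^2/(64\eta)}$, one of the following fails:
\begin{enumerate}
\item[(i)] $|X|\le1$ and $\|X-g_{\mathrm{root}}\|_\infty\le\alpha$;
\item[(ii)] the subplan at every child of the root is $\alpha$-feasible from $\bs'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The arrays $(\E X_w)_w$ of the schedules started at $\bs$ form a polytope $\mathcal A$ that contains $0$. By separation, there is $\omega=(\omega_w)_w$ with $\sum_w\|\omega_w\|_1=1$ and
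\[
\langle\omega,g\rangle>h+\alpha+\kappa,\qquad\text{where } h=\max_{x\in\mathcal A}\langle\omega,x\rangle\ge0.
\]
In particular $h+\kappa\le1$. Put $\gamma=\langle\omega_{\mathrm{root}},c\rangle$, and let $X_{m,w}$ be the part of $X_w$ due to member $m$. Let $f_m(s)$ be the maximum of $\sum_{w\ne\mathrm{root}}\langle\omega_w,\E X_{m,w}\rangle$ over the rules for $m$ when it leaves the root in state $s$. Then $0\le f_m\le\eta$ by Lemma~\ref{lem:small}. The rules of different members are chosen separately, so $h=\sum_mU_m(s_m)$.

The rules in different subtrees are also chosen separately. So (i) and (ii) imply
\[
\sum\gamma+\sum_mf_m(s_m')\ge\langle\omega,g\rangle-\alpha>h+\kappa,\qquad\sum|\gamma|\le1.
\]
With $\chi=\kappa/8$, the random quantity in Lemma~\ref{lem:product} is then at least $(1-\chi)(h+\kappa)-2\chi\ge h+\kappa/2$. Apply that lemma with $z=\kappa/2$.
\end{proof}

\subsection{Plans Determine the Value of the Game}\label{app:plans}

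Condition on a successful opening. Let $y_0$ be the largest $y_m$, and $J_0$ the sum of the $J_m$, over the groups inspected so far. Measure a reward $\mu$ as $(\mu-b)/\lambda$. Let $\pi^*$ be optimal among the strategies that make no further inspection, and let $V^*$ be its expected reward per round in these units.

A \emph{member strategy} either rests or applies an action to a member in each of the $n$ rounds. Let $c_t$ be its load in round $t$, which is zero for a rest. Its \emph{score} is
\[
J_0+\sum_t\Big(c_t^+-c_t^-+c_t^J\big(1-\tfrac tn\big)\Big)+\frac1n\sum_{\text{rests}}(\text{current level}).
\]
In expectation, the score equals the average over the rounds of
\begin{equation}\label{eq:real}
\big[\min(x_{m,k},H)\text{ for a pull, or the current level for a rest}\big]+\sum_{m\text{ inspected earlier}}J_m.
\end{equation}
The \emph{size} of a round is $|c_t|$ for an action and $1/n$ for a rest. It is at most $\eta$.

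Put $\alpha_i=(D-i+1)\kappa$. Let $W_i(\bs,\ell,t)$ be the largest value from $(\ell,t)$ of a plan with $D-i$ layers that is $\alpha_i$-feasible from $\bs$, with $W_D=0$. The zero plan is feasible, so $0\le W_i\le\bar W$. Write $W=W_0(\bs_0,\ell_0,0)$, where $\bs_0$ is the state after the opening.

\begin{lemma}\label{lem:upper}
$V^*\le J_0+W+O(\eps)$.
\end{lemma}

\begin{proof}
\emph{Step 1: imitation.} Define a member strategy that follows $\pi^*$ and always uses the current level as the threshold. When $\pi^*$ pulls a member that has been inspected, the strategy rests and simulates the observation from the revealed parameter. In any round where the strategy rests, $\pi^*$ earns at most \eqref{eq:real} plus $\eps$. In any other round, $x_{m,k}\le\min(x_{m,k},H)+J_m$, and the conditional mean of $J_m$ is at most $\eta$. So the expected score is at least $V^*-\eps$.

\emph{Step 2: batches.} We first bound the expected total size. Time and rests contribute $1$, and the coordinate $c^+$ contributes at most $H$. The coordinate $c^J$ contributes at most $1$ by \eqref{eq:J}. The coordinates $c^\tau$ contribute at most $Q$, because each signal raises the current level. For $c^-$, note that $V^*\ge y_0$, while a pull by $\pi^*$ earns at most $y_0+\max_{\text{members}}y_m-x_{m,k}^-$. So $c^-$ contributes at most $1/2$. The expected total size is thus at most $5Q$.

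Divide the rounds into batches $0,1,\dots$, ending a batch when its size reaches $\beta$ or at round $n$. Batches after round $n$ are empty. Each batch has size at most $2\beta$. Rounds remain after $D$ batches only if the total size is at least $D\beta=H^4$, which has probability at most $5\eps^2$. These rounds score at most $H+\sum c^J$. By \eqref{eq:second} and the Cauchy--Schwarz inequality, discarding them loses $O(\eps)$ in expectation. The remaining score differs from $J_0$ by at most $\bar W$.

Let batch $i$ lead from $\bs_i$ to $\bs_{i+1}$ with load $X_i$. Round $X_i$ and the resting time of the batch, as a fraction of $n$, down to multiples of $\kappa$. Call the results $g_i$ and $\rho_i$. Let $\mathcal G$ be the following event: for every $i<D$, every plan with $D-i$ layers whose root load is $g_i$, and whose subplans are $\alpha_{i+1}$-feasible from $\bs_{i+1}$, is $\alpha_i$-feasible from $\bs_i$. There are at most $\kappa^{-(d+1)B}$ plans of each height. By Lemma~\ref{lem:feas} and the choice of $\eta$,
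\[
\Prob(\mathcal G^c)\le D\,\kappa^{-(d+1)B}e^{-\kappa^2/(64\eta)}\le\kappa.
\]

\emph{Step 3: clocks.} Let $\xi_\tau$ be independent unit exponential variables, one for each positive level. Clock $\tau$ rings when the cumulative sum of $c^\tau$ passes $\xi_\tau$. Modify the process so that an action signals the highest level whose clock rings, if there is one. The rest of its outcome is drawn from the true conditional law given this signal or its absence.

For one action, put $p=\sum_\tau c^\tau\le\eta$. Only levels above the current level have $c^\tau>0$, and their clocks have not rung. So clock $\tau$ alone rings with probability at least $c^\tau(1-p)$, and no clock rings with probability at least $1-p$. The law of the outcome therefore changes by at most $p^2\le\eta|c|$ in total variation. Over $D$ batches the change is at most $2\eta\beta D\le\kappa$. From now on we use the modified process. Its expected score differs by $O(\bar W\kappa)$, and it has $\Prob(\mathcal G^c)\le2\kappa$.

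\emph{Step 4: looking ahead.} Let $\Lambda_i=X_0+\dots+X_{i-1}$. Let $\bar\ell_i$ be the maximum of $\ell_0$ and the levels $\tau$ with $\xi_\tau\le\Lambda_i^\tau+2\beta$. The current level is at most $\bar\ell_i$ throughout batch $i$. Moreover, batches $0,\dots,i$ depend on clock $\tau$ only through its behaviour on $[0,\Lambda_i^\tau+2\beta]$. Condition on these batches and on this behaviour. By lack of memory, the events $\xi_\tau\le\Lambda^\tau_{i+1}+2\beta$ for $\tau>\bar\ell_i$ are independent, with probabilities $1-e^{-X_i^\tau}$. So the conditional law of $\bar\ell_{i+1}$ is within total variation $Q\kappa$ of the law $q_i$ of one step of the walk from a node with level $\bar\ell_i$ and load $g_i$.

Put $t_0=0$ and $t_{i+1}=t_i+g_i^{\mathsf t}+\rho_i$. Since we rounded down, $t_{i+1}\le1$, and every round $t$ of batch $i$ has $t/n\ge t_{i+1}-2\beta$. Hence batch $i$ scores at most $P_i+(H+2)\kappa+4\beta^2$, where
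\[
P_i=g_i^+-g_i^-+\bar\ell_i\rho_i+g_i^J(1-t_{i+1}).
\]
Form a plan with root label $(g_i,\rho_i)$ whose subplan at child $\ell$ attains $W_{i+1}(\bs_{i+1},\ell,t_{i+1})$. On $\mathcal G$ it is $\alpha_i$-feasible from $\bs_i$, so
\[
W_i(\bs_i,\bar\ell_i,t_i)\ge P_i+\sum_\ell q_i(\ell)\,W_{i+1}(\bs_{i+1},\ell,t_{i+1}).
\]
Taking expectations and summing over $i$ gives
\[
\E\sum_{i<D}P_i\le\E W_0(\bs_0,\bar\ell_0,0)+O(DQ\bar W\kappa).
\]
Finally, $\Prob(\bar\ell_0\ne\ell_0)\le2Q\beta$, so $\E W_0(\bs_0,\bar\ell_0,0)\le W+2Q\beta\bar W=W+4\eps$. The remaining errors $DQ\bar W\kappa$, $DH\kappa$ and $D\beta^2$ are all $O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:exec}
Algorithm~\ref{alg} without line 5 has expected score at least $J_0+W-O(\eps)$.
\end{lemma}

\begin{proof}
Sample the schedule on the whole tree. Each member passes its final state at a node to every child and continues independently in each. Apart from its stopping conditions, the algorithm is distributed as this sample restricted to the path selected by the signals.

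Feasibility gives $\E|X_w|\le2\beta+d\alpha_0\le1$. Use $(\sum_i|c_i|)^2\le2\sum_i|c_i|\sum_{j\ge i}|c_j|$ and Lemma~\ref{lem:small} to get $\E|X_{m,w}|^2\le2\eta\,\E|X_{m,w}|$. The members are independent, so each coordinate of $X_w$ has variance at most $2\eta$. Therefore $\Xi=1/n+\max_w\|X_w-g_w\|_\infty$ satisfies
\[
\E\,\Xi\le1/n+\alpha_0+dB\sqrt{2\eta}=O(D\kappa).
\]

On a fixed path, a member signals at most once, and does so with probability at most $\eta$. These probabilities sum to at most $D$. By (F2), the signal counts on the path are within total variation $\eta D$ of independent Poisson variables with means $\E X_w^\tau$. These counts determine whether the path is selected. Sum over the at most $B$ paths, and then replace $\E X_w$ by $g_w$. It follows that the selected path is within total variation $\eta DB+DQ\alpha_0$ of the walk of the plan. Its expected total payment is thus at least $W-O(\eps)$.

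Suppose first that the limit on inspections is not reached. Node $w$ ends by round $n(t_w+D\Xi)$, and the current level there is at least $\ell_w$. At most $nD\Xi$ rounds fall beyond the horizon, and dropping one loses at most $H/n$ of immediate score. The terms $c^J_t(1-t/n)$ at node $w$ add up to at least
\[
(g_w^J-\Xi)^+(1-t_w-D\Xi)^+\ge g_w^J(1-t_w)-(D+1)\Xi.
\]
Rests after the leaf score at least zero. So the score is at least $J_0+\sum_wP_w-O(HD^2\Xi)$, where the sum runs over the selected path. The expected error is $O(HD^3\kappa)=O(\eps)$.

By Lemma~\ref{lem:small}, the whole tree has at most $2B/\eta$ inspections in expectation. The limit is therefore reached with probability at most $\kappa$. In that case the score is still at least $J_0-\bar W-D\Xi$, so the additional loss is $O(\bar W\kappa)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}}

If $n<n_{\min}$, the regret is at most $n\le\sqrt{n_{\min}n}$, and we are done. Assume $n\ge n_{\min}$.

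\emph{Reward in the game.} Couple Algorithm~\ref{alg} with its version without line 5. Until a group with $J_m>0$ is found, the two agree, and the reward of a round is at least \eqref{eq:real}. Afterwards the algorithm earns at least $H+J_m$ per round. The quantity \eqref{eq:real} for the other version is at most $H+J_m+Z$, where
\[
Z=\sum_{m'}J_{m'}\one\{J_{m''}>0\text{ for some }m''\ne m'\}.
\]
Given $\theta_{m_0}$, independence and \eqref{eq:J} give $\E Z\le\Prob(\max_my_m>H)\le\eps$. So, by Lemmas~\ref{lem:upper} and~\ref{lem:exec}, successful openings lose $O(\eps)$ per round against $V^*$ on average. Define $V^*$ in the same way after a failed opening. Then $V^*\le y_0+1/2$, so by Lemma~\ref{lem:small} failures also lose $O(\eps)$.

Any bandit policy can be imitated after the opening, by resting whenever it pulls an inspected group. Hence $n\E[b+\lambda V^*]\ge n\E\mu^*-R^*(n)$. Also $\E\lambda\le2\Delta+2/\sqrt n$. The expected total reward $\Pi$ of Algorithm~\ref{alg} in the game therefore satisfies
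\begin{equation}\label{eq:game}
n\E\mu^*-\Pi\le R^*(n)+O(\eps)(n\Delta+\sqrt n).
\end{equation}

\emph{Regret on the bandit.} Given the history before an inspection, the report $\tilde\theta_m$ has the same law as $\theta_m$. So the observations and reports passed to Algorithm~\ref{alg} have exactly their law in the game.

Consider one inspection, and condition on the history before it. Put $v=\max(b,v_m)$, with $v=v_{m_0}$ for the first inspection, and let $\tilde v$ be its reported counterpart. Let $\bar Y$ be the average reward seen by MOSS, and let $\hat\mu$ be the mean of the recommended arm. In both, the dummy arm counts as $b$. By (F1), $\E(v-\hat\mu)\le70\sqrt{K/n_0}$. The noise in the rewards is a martingale difference sequence, so
\[
\E|\bar Y-v|\le70\sqrt{K/n_0}+1/(2\sqrt{n_0}).
\]
The pairs $(\bar Y,v)$ and $(\bar Y,\tilde v)$ have the same law. Hence $\E(v-\hat\mu)$, $\E|v-\tilde v|$ and $\E|\hat\mu-\tilde v|$ are all at most $\sigma=211\sqrt{K/n_0}$.

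The regret of every pull is nonnegative, so we may ignore the cutoff after $n$ real pulls. A rest earns its reward in the game, up to the sum of the errors $|\hat\mu-\tilde v|$ over all inspections. So the $n$ rounds of the game have regret at most $n\E\mu^*-\Pi+nN\sigma$.

There are at most $Nn_0\le2\eps n$ inspection pulls. We have $\E(\mu^*-b)^+\le\Delta+\sigma$. MOSS loses at most $\sigma$ per pull against $v$, and the substitute for the dummy arm loses at most $\sigma$ more. So these pulls have regret at most $2\eps n(\Delta+3\sigma)$. Since $nN\sigma\le211N^{3/2}\sqrt{Kn/\eps}$ and $N\le2^{\mathrm{poly}(1/\eps)}$, the proposition follows from \eqref{eq:game}. \qed

\subsection{Proof of Theorem~\ref{thm:main} and the Corollaries}

Let $R_i$ be the expected regret of the full stage of length $T_i$. The optimal regret from the posterior at its start is at most $R^*(T_i)$ on average, because a policy may ignore the past. The arm of largest posterior mean is, in expectation, at least as good as the arm of a uniformly random pull from the previous stage. So $\E\Delta\le R_{i+1}/T_{i+1}$ for $i<I$. Since $T_i/T_{i+1}\le2/\delta$, Proposition~\ref{prop:stage} gives
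\[
R_i\le R^*(T_i)+\tfrac14R_{i+1}+2^{\mathrm{poly}(1/\delta)}\sqrt{KT_i}\quad(i<I),\qquad R_I\le1/\delta.
\]
Summing, and using $\sum_i\sqrt{T_i}=O(\sqrt T)$, we obtain
\[
R(T)\le\sum_{i\ge0}R_i\le R^*(T)+\tfrac53\sum_{i\ge1}R^*(T_i)+2^{\mathrm{poly}(1/\delta)}\sqrt{KT}.
\]
Each stage solves at most $\kappa^{-(d+1)B}$ linear programs, of size polynomial in $B$, $M$, $T$, $S$ and the input length. This proves the theorem.

By (F1), the excess over $R^*(T)$ is at most $O(\sqrt{\delta MKT})+C_\delta\sqrt{KT}$. For the first part of Corollary~\ref{cor:add}, take $\delta$ to be a small multiple of $\epsilon^2$. Use \alg{} if $M\ge4C_\delta^2/\epsilon^2$. Otherwise $M$ is bounded, and exact dynamic programming over $TS^M$ states takes polynomial time. For the second part, take $1/\delta$ to be a small power of $\log\log M$, so that $2^{C_\delta}=O(M)$.

For Corollary~\ref{cor:mult}, the sum in Theorem~\ref{thm:main} has at most $\log T/\log(1/\delta)$ nonzero terms, each at most $R^*(T)$. Under the growth condition it is at most $A\delta^aR^*(T)/(1-\delta^a)$. \qed

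\section{Proof of Theorem~\ref{thm:hard}}\label{app:lower}

The notation of Section~\ref{sec:policy} is not used here. We may assume $c\le1/2$. Take a directed graph without loops on the vertices $1,\dots,n$, with arc set $\mathcal E$ and $n$ large. Let $\mathrm{MAS}$ be the largest number of forward arcs in an ordering of the vertices. Computing it is NP-hard \cite{Karp}.

\emph{Two lotteries for each vertex.} Put $G=2n+2$, $h=1/(4G)$ and $\gamma=1/(32G^2)$. For each vertex $j$, define $\phi_j$ on the multiples of $h$ as follows. Let $\phi_j(0)=\phi_j(h)=-\gamma$, and let $\phi_j(uh)=0$ for $u\ge G$. For $i=1,\dots,n$, let
\[
\big(\phi_j(2ih),\,\phi_j((2i+1)h)\big)=\begin{cases}(\gamma,0)&\text{if }(i,j)\in\mathcal E,\\(0,\gamma)&\text{otherwise.}\end{cases}
\]
Let $\nu_j^A$ put mass $1/2$ at $2jh$ and spread mass $1/2$ uniformly over $\{h,\dots,Gh\}$. On the same set, let
\[
\nu_j^B(x)=\nu_j^A(x)+\frac{\phi_j(x-h)-2\phi_j(x)+\phi_j(x+h)}h.
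\]
The corrections sum to zero and have absolute value at most $1/(2G)$, so $\nu^B_j$ is a distribution. Let $f_j^A(\ell)$ and $f_j^B(\ell)$ be the means of $(x-\ell)^+$ under the two distributions. Summation by parts gives $f_j^B=f_j^A+\phi_j$ on $\{0,h,\dots,Gh\}$. Also
\begin{equation}\label{eq:w}
w(i,j):=\E_{\ell\sim\nu_i^A}\,\phi_j^+(\ell)=\frac\gamma2\one\{(i,j)\in\mathcal E\}+\frac{\gamma n}{2G}.
\end{equation}

\emph{The instance.} Put $M_0=n^{\lceil15/c\rceil}$, $T=n^6M_0$, $r=1/T$ and $p=M_0r=n^{-6}$. An arm has a value $x\in[-1,1]$ and always pays $(1+x)/2$. One group consists of a single safe arm of value $0$. For each vertex $j$ there are $k=M_0/n$ groups of type $j$, with arms $A$ and $B$. Thus $M=M_0+1$.

With probability $4/T$, a group of type $j$ is a \emph{winner}, and both arms have value $1$. Given that it is not a winner, there are three cases. With probability $r$, arm $A$ has a value drawn from $\nu_j^A$ and arm $B$ has value $-1$. With probability $r$, arm $B$ has a value drawn from $\nu_j^B$ and arm $A$ has value $-1$. Otherwise both have value $-1$. Here $S=O(n)$, so the instance has polynomial size.

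\emph{The form of an optimal policy.} Pulls with a known outcome can be postponed. So some optimal policy first tries unknown arms and then repeats the best known arm.

This policy never tries the second arm of a group. That arm is unknown only if the first showed $-1$, and it is then positive with probability at most $2/T$. Simulating its value and pulling the safe arm in its place gains $1-O(1/T)$ at once, and loses at most $(2/T)(T/4)=1/2$ later.

Nor does the policy stop while no winner has been found and some group is untried. One more try would gain at least $\frac4T(T-M_0)\cdot\frac34-\frac54>0$.

So an optimal policy tries one arm of each group until it finds a winner. For all policies of this form, the time of the first winner has the same law. Positive values seen while trying non-winners add at most $5p/4\le1$ to the expected total. Hence the optimal expected total value is
\begin{equation}\label{eq:opt}
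a_0+a_1Y+O(1),\qquad a_1=(1-4/T)^{M_0}(T-M_0)\ge T/2,
\end{equation}
where $a_0$ is computable in polynomial time. Here $Y$ is the largest expected maximum of $0$ and the values seen, when there is no winner and one arm of each group is tried.

\emph{Expanding $Y$.} Let $Y(\ell,\mathcal U)$ be the same optimum when the best value so far is $\ell$ and the groups in $\mathcal U$ are untried. Write $j(m)$ for the type of group $m$. Then
\begin{equation}\label{eq:Y}
Y(\ell,\mathcal U)=\ell+r\sum_{m\in\mathcal U}\big(f^A_{j(m)}+\phi^+_{j(m)}\big)(\ell)+O(p^2).
\end{equation}
The upper bound holds because $f_j^A$ and $f_j^B$ are nonincreasing. For the lower bound, always choose the arm that is better at $\ell$. Each try still has best value $\ell$ with probability at least $1-p$.

In particular $Y(\ell,\mathcal U)=\ell+O(p)$. While the best value is $0$, trying $B$ in place of $A$ therefore changes the objective by $r(-\gamma+O(p))<0$. So the optimum tries the $A$ arms in a fixed order until it sees a positive value. If the types in this order are $j_1,\dots,j_{M_0}$, then by \eqref{eq:Y} the objective is
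\[
\sum_tr(1-r)^{t-1}\,\E_{\ell\sim\nu^A_{j_t}}\Big[\ell+r\sum_{s>t}\big(f^A_{j_s}+\phi^+_{j_s}\big)(\ell)\Big]+O(p^3).
\]
Without the terms $\phi^+$, this is the corresponding expansion of the expected maximum $Y_A$ obtained by trying all the $A$ arms. The number $Y_A$ does not depend on the order and is computable in polynomial time. Thus
\[
Y=Y_A+r^2\max_{\text{orders}}\sum_{t<s}w(j_t,j_s)+O(p^3).
\]
The largest number of pairs $t<s$ with $(j_t,j_s)\in\mathcal E$ is $k^2\,\mathrm{MAS}$. It is attained by keeping the copies of each type together. It cannot be exceeded, as one sees by sampling one copy of each type uniformly. By \eqref{eq:w} and \eqref{eq:opt}, the optimal expected total value equals a computable number plus
\[
\frac{a_1p^2\gamma}{2n^2}\,\mathrm{MAS}+O(Tn^{-18}).
\]
The coefficient of $\mathrm{MAS}$ is $\Omega(Tn^{-16})$.

A policy as in the theorem is within $M^{1/2-c}\sqrt T=O(Tn^{-18})$ of the optimum. Polynomially many simulations estimate its expected total value to within $Tn^{-18}$ with high probability. Rounding then gives $\mathrm{MAS}$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

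\end{document}
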